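\documentclass[11pt,oneside,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{Optimizing the Interaction in Memoryless Gossip:\\ A Quadratic Separation between Classical \& Quantum Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a gossip algorithm, neighbouring agents interact at the ticks of Poisson clocks until each holds the network average. With optimal clocks, classical averaging and quantum swapping are known to have the same, diffusive, convergence rate. This paper optimizes the interaction together with the clocks and shows that the equivalence then fails. Agents have no memory besides their state, the clocks are independent of the state, and the protocol is designed for a known graph. The cost is the expected number of interactions needed to halve the error from every input.

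For quantum networks we prove that no choice of two-qudit channels, in any dimension, improves on optimally clocked swaps by more than $4\%$. For classical networks we show that two operations, averaging a pair and sorting a pair, can reduce the cost per agent to the order of its square root. On every connected vertex-transitive graph with $N$ vertices and diameter $D$, the optimal cost is $ND$ for classical and $ND^2$ for quantum networks, up to factors $O(\log^2N)$. The same holds without logarithms on cycles, on grids of fixed dimension at least two, and on sufficiently dense random geometric graphs. Every $2$-connected classical network has cost $O(N^2)$. If exchanges at distance two are allowed, the two costs on every connected graph are $N$ times the first and the second moment of the distance, again up to factors $O(\log^2N)$.
\end{abstract}

\section{Introduction}

Networks of sensors, processors or small quantum devices often have to agree on an average without a coordinator. The gossip algorithm \cite{Boyd} does this with very modest resources. Each agent stores only its current state, and when a clock ticks two neighbours average their states. The weakness of the algorithm is that information spreads by diffusion. On a cycle or a grid of diameter $D$, each agent takes part in order $D^2$ exchanges before the error is halved.

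Jafarizadeh \cite{Jaf} asked how much is gained by optimizing the clocks, and identified the optimum with that of continuous-time consensus. This is the absolute algebraic connectivity of the graph \cite{Fiedler,Sun}, which is still diffusive. Faster algorithms use further resources. Geographic gossip and path averaging route messages over many hops \cite{Dimakis,Benezit}. Lifted and accelerated algorithms keep extra variables \cite{Jung,Even}. The algorithm of \cite{Narayanan} uses non-convex updates under hierarchical control. Olshevsky and Tsitsiklis \cite{OT} proved a diffusive lower bound for smooth synchronous rules on a line with one number per agent. They read it as evidence that a larger state is crucial, and asked whether smoothness can be dropped.

Quantum gossip was introduced in \cite{MST} and developed in \cite{Shi}. Its interaction swaps two qudits at random. Using the theorem of Caputo, Liggett and Richthammer \cite{CLR}, it is shown in \cite{Jaf} that optimizing its clocks is the same problem as in the classical case. Other interactions have been proposed, among them dissipative channels \cite{Ticozzi}, permutations of cliques \cite{Li} and random local unitaries \cite{Novotny}.

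The motivation of this paper is the question behind \cite{Jaf}: what is the fastest gossip algorithm on a given network? We keep the Poisson clocks and the absence of memory, and make the interaction a variable of the optimization. One might expect quantum networks to gain more from this freedom. We find that they gain almost nothing, while classical networks can gain a factor of the order of the diameter.

For quantum networks, the semidefinite program of \cite{Jaf} gives the optimum over all two-qudit channels to within $4\%$ (Theorem~\ref{thm:quantum}). For classical networks we let some pairs sort their two values instead of averaging them. Sorting carries large and small values in opposite directions at constant speed, and they are averaged where the two streams meet. Theorem~\ref{thm:tours} bounds the convergence time of such algorithms. The resulting optimal costs are listed in Table~\ref{tab:results}. The construction needs cycles, and we prove no speed-up for trees with exchanges between neighbours only.

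\begin{table}[ht]
\centering
\caption{Optimal expected number of interactions needed to halve the error. $\widetilde\Theta$ hides a factor $O(\log^2N)$ in each direction. $M_1$ and $M_2$ are the mean and the mean square of the distance between two independent uniform vertices.}
\label{tab:results}
\begin{tabular}{|l|c|c|}\hline
Topology & Classical & Quantum, or linear classical\\ \hline
Cycle & $\Theta(N^2)$ & $\Theta(N^3)$\\ \hline
Grid or torus of side $n$, fixed dimension $\ge2$ & $\Theta(Nn)$ & $\Theta(Nn^2)$\\ \hline
Random geometric, $5\sqrt{\ln N/N}\le r\le1$ & $\Theta(N/r)$ & $\Theta(N/r^2)$\\ \hline
Worst $2$-connected graph & $\Theta(N^2)$ & $\Theta(N^3)$\\ \hline
Any vertex-transitive graph of diameter $D$ & $\widetilde\Theta(ND)$ & $\widetilde\Theta(ND^2)$\\ \hline
Any connected graph, exchanges at distance $\le2$ & $\widetilde\Theta(NM_1)$ & $\widetilde\Theta(NM_2)$\\ \hline
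\end{tabular}
\end{table}

The closest earlier algorithms concern indivisible tokens. Swaps appear in quantized consensus \cite{KBS}, they are oriented along a Hamiltonian cycle in \cite{FGS}, and the liquid model \cite{Henrich} shifts tokens around a ring to outrun diffusion. Our rule acts on real numbers and involves no scale or quantization step. Its analysis borrows three ideas: the reduction of random sorting to exclusion processes \cite{BBHM}, exponential transforms of height functions \cite{Gartner,GPR}, and the integration over level sets in the proof of Cheeger's inequality \cite{SJ}. The main estimate of the quantum proof is similar in spirit to the quantum union bound \cite{Gao}.

Section~\ref{sec:classical} introduces the classical algorithm and bounds its convergence time. Section~\ref{sec:quantum} treats quantum networks. Section~\ref{sec:opt} carries out the optimization for the topologies of Table~\ref{tab:results}, and Section~\ref{sec:conclusion} lists the limitations and open questions.

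\section{Classical Gossip Algorithm with Sorting}
\label{sec:classical}

Throughout, $G=(\mathcal V,\mathcal E)$ is a connected graph with $N\ge2$ vertices. The letters $c$ and $C$ denote positive universal constants.

\subsection*{Clock Distribution \& Interaction Rule}

Each edge $e$ has an independent Poisson clock of rate $w_e\ge0$, with $\sum_ew_e=1$. Time therefore equals the expected number of interactions. This is the non-uniform clock model of \cite{Jaf}: agent $i$ ticks at rate $P_i=\frac12\sum_jw_{ij}$ and calls $j$ with probability $w_{ij}/(2P_i)$.

Agent $i$ stores a real number $x_i$. In a \emph{classical protocol}, a tick of $e=\{i,j\}$ causes the update
\begin{equation}\label{eq:update}
(x_i,x_j)\mapsto\big((1-\beta)x_i+\beta x_j,\ \beta x_i+(1-\beta)x_j\big),
\end{equation}
where $\beta\in[0,1]$ is drawn from a law that depends only on $e$, $x_i$ and $x_j$. These are exactly the memoryless updates that preserve the sum and do not enlarge the range of the pair. The protocol is \emph{linear} if the law depends only on $e$.

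\subsection*{Halving Time \& Problem Formulation}

Let $\bar x$ be the average of the initial values, and put $\Delta(t)^2=\E\sum_i(x_i(t)-\bar x)^2$.

\begin{definition}\label{def:time}
The halving time $T$ of a protocol is the infimum of the times $t$ such that $\Delta(t)\le\Delta(0)/2$ for every initial state. We write $T_C(G)$ for its infimum over all classical protocols and clocks, and $T_L(G)$ for its infimum over the linear ones.
\end{definition}

The function $\Delta$ is continuous and nonincreasing, so the Markov property gives
\begin{equation}\label{eq:iterate}
\Delta(kT)\le2^{-k}\Delta(0).
\end{equation}
By Markov's inequality, the relative error is at most $\epsilon$ with probability at least $1-\epsilon$ after time $T\lceil\frac32\log_2(1/\epsilon)\rceil$.

Let $L_w$ be the Laplacian with edge weights $w$, and let $\lambda_2(L_w)$ be its second smallest eigenvalue. Put
\[
\alpha(G)=\max_w\lambda_2(L_w).
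\]
The optimal spectral gap in \cite{Jaf} equals $\alpha/2$. For a linear protocol, $\E x(t)=e^{-tL_{w'}}x(0)$ with $0\le w'\le w$, so some input has $\Delta(t)\ge e^{-\alpha t}\Delta(0)>0$. For $\beta=1/2$ and the optimal $w$ we have $(\Delta^2)'=-\frac12\E\,x^TL_wx\le-\frac\alpha2\Delta^2$. Hence
\begin{equation}\label{eq:linear}
\frac{\ln2}{\alpha(G)}\le T_L(G)\le\frac{4\ln2}{\alpha(G)}.
\end{equation}

\subsection*{Sorting along Lanes}

Partition $\mathcal V$ into directed paths of $G$, called \emph{lanes}. A lane $P$ has $|P|\ge1$ vertices. We write $u\preceq v$ if $u$ and $v$ lie on the same lane and $u$ is not after $v$. A \emph{sort-average protocol} performs two operations, at the ticks of independent Poisson clocks:
\begin{itemize}
\item each arc $(i,j)$ of a lane $P$ replaces $(x_i,x_j)$ by $(\min\{x_i,x_j\},\max\{x_i,x_j\})$ at rate $s_P$;
\item each edge $e=\{i,j\}$ replaces both values by $(x_i+x_j)/2$ at rate $a_e\ge0$.
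\end{itemize}
Dividing all rates by their sum gives a protocol of the form \eqref{eq:update}. Both operations are continuous and monotone, and they commute with translations and positive scalings. In particular, the protocol does not hide extra variables in the digits of $x_i$.

The first lemma says that two vertices of a lane are rarely in the wrong order. Its bound does not depend on how far apart they are.

\begin{lemma}\label{lem:level}
Let $u\preceq v$ lie on $P$ and let $\theta\in\mathbb R$. Let $k_\theta$ be the number of $i\in P$ with $x_i(0)>\theta$. Let $U_\theta(t)$ count the averaging steps up to time $t$ that raise a value on $P$ from at most $\theta$ to above $\theta$. Then
\[
s_P\,\E\int_0^t\mathbf 1\{x_v\le\theta<x_u\}\,d\tau\le6\big(k_\theta+\E U_\theta(t)\big).
\]
\end{lemma}

\begin{proof}
Number the vertices of $P$ as $1,\dots,|P|$; we may assume $u<v$. Put $\eta_i=\mathbf 1\{x_i>\theta\}$ and $K_y=\sum_{1\le i\le y}\eta_i$, and define
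\[
z_y=4^{K_y}2^{-y},\qquad Z=\sum_{y=u-1}^vz_y,\qquad F=\ln Z-\ln\sum_{y=u-1}^v2^{-y}.
\]
Then $F\ge0$ at all times, and $F\le k_\theta\ln4$ at time zero.

An averaging step changes at most one $\eta_i$. It raises $F$ only if it is counted in $U_\theta$, and then by at most $\ln4$. Sorting the arc $(y,y+1)$ lowers $K_y$ by one if $(\eta_y,\eta_{y+1})=(1,0)$, and has no other effect on $K$. So sorting never raises $F$.

Suppose that $\eta_u=1$ and $\eta_v=0$. The ratio $z_y/z_{y-1}$ is $2$ if $\eta_y=1$ and $1/2$ otherwise. The sequence $z_{u-1},\dots,z_v$ therefore starts with a step up and ends with a step down. Call $p\in[u,v-1]$ a peak if $(\eta_p,\eta_{p+1})=(1,0)$. From any index $y$ one can climb monotonically to a peak $p$, and then $z_y=2^{-|y-p|}z_p$. It follows that $Z\le3\sum_{\text{peaks}}z_p$.

Each peak is sorted at rate $s_P$, and this changes $F$ by $\ln(1-\frac{3z_p}{4Z})\le-\frac{3z_p}{4Z}$. The drift of $F$ due to sorting is thus at most $-s_P/4$ whenever $\eta_u=1$ and $\eta_v=0$. Dynkin's formula gives
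\[
0\le\E F(t)\le(k_\theta+\E U_\theta(t))\ln4-\frac{s_P}4\,\E\int_0^t\mathbf 1\{\eta_u=1,\eta_v=0\}\,d\tau ,
\]
and $4\ln4<6$.
\end{proof}

Put $g(x)=x|x|$. For $e=\{i,j\}$ and a fixed $t$, put $H_e=\E\int_0^t|g(x_i)-g(x_j)|\,d\tau$.

\begin{lemma}\label{lem:lane}
If $u\preceq v$ lie on $P$, then
\[
s_P\,\E\int_0^t\big(g(x_u)-g(x_v)\big)_+\,d\tau\le6\Big(\sum_{i\in P}x_i(0)^2+\sum_{e:\,e\cap P\ne\emptyset}a_eH_e\Big).
\]
\end{lemma}

\begin{proof}
An averaging step on $\{i,j\}$ is counted in $U_\theta$ only if this edge meets $P$ and $\theta$ lies between $x_i$ and $x_j$. Multiply Lemma~\ref{lem:level} by $2\theta$ and integrate over $\theta>0$. This gives the stated inequality with $(x_+)^2$ in place of both $g(x)$ and $x^2$.

The process $-x$ is a sort-average protocol with the lanes reversed. The same argument therefore gives the inequality with $-(x_-)^2$ in place of $g(x)$ and $(x_-)^2$ in place of $x^2$. The functions $(x_+)^2$ and $-(x_-)^2$ are nondecreasing and their sum is $g$, so adding the two inequalities proves the lemma.
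\end{proof}

\subsection*{Convergence Rate of Sort-Average Gossip}

A \emph{ride} is a pair $(u,v)$ with $u\preceq v$. A \emph{tour} is a cyclic sequence of rides $(u_1,v_1),\dots,(u_m,v_m)$ in which each $v_j$ is equal or adjacent to $u_{j+1}$. In the second case $\{v_j,u_{j+1}\}$ is a \emph{link} of the tour. The vertices $u_j$ and $v_j$ are its \emph{stops}. A sum over the lanes $P\in\Gamma$ of a tour counts each lane once for every ride on it.

\begin{theorem}\label{thm:tours}
Fix a partition into lanes and a root $o$. For each vertex $v$, let $\Gamma_v$ be a tour that stops at $o$ and at $v$. Given any weights $\kappa_P>0$, put
\[
B=\max_v\sum_{P\in\Gamma_v}\frac1{\kappa_P},\qquad W=\sum_v\sum_{P\in\Gamma_v}\kappa_P|P| .
\]
Then some sort-average protocol of total rate one has halving time at most $7\cdot10^4\,BW$.
\end{theorem}

\begin{proof}
\emph{The rates.} Let $n_P\ge1$ be the total number of rides on $P$, and set $s_P=\kappa_Pn_P$. Links are counted with multiplicity over all tours. For a link $l$ between the lanes $P$ and $P'$, which may coincide, put $\kappa_l=\min\{\kappa_P,\kappa_{P'}\}$. Let $a_e$ be the sum of $\kappa_l$ over the links on $e$. A ride on $P$ and the link after it contribute at most $\kappa_P|P|$ to the total rate, so the total rate is at most $W$. It suffices to show that these rates halve $\Delta$ by time $7\cdot10^4B$.

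Assume $\bar x=0$ and put $V_0=\Delta(0)^2$. Sorting preserves $\sum_ix_i^2$, and averaging lowers it by $(x_i-x_j)^2/2$. Hence
\begin{equation}\label{eq:dissipation}
\sum_{l=\{i,j\}}\kappa_l\,\E\int_0^t(x_i-x_j)^2\,d\tau\le2V_0 .
\end{equation}

\emph{Oscillation along the tours.} Let $\omega_v$ be the difference between the largest and the smallest value of $g(x_i)$ over the stops $i$ of $\Gamma_v$. Let $m_v$ be the largest $|x_i|$ over these stops. Since $|g(a)-g(b)|\ge(a-b)^2/2$ and $\sum_vx_v=0$,
\begin{equation}\label{eq:osc}
\sum_v\omega_v\ge\frac12\sum_v(x_v-x_o)^2=\frac12\Big(\sum_vx_v^2+Nx_o^2\Big).
\end{equation}
Also $m_v^2\le x_o^2+\omega_v$, so that
\begin{equation}\label{eq:max}
\sum_vm_v^2\le3\sum_v\omega_v .
\end{equation}

Put $I=\E\int_0^t\sum_v\omega_v\,d\tau$, which is finite. Follow $\Gamma_v$ from a stop with the largest value to a stop with the smallest. This shows that $\omega_v$ is at most the sum of the decreases of $g$ along the rides and links of $\Gamma_v$. Applying Lemma~\ref{lem:lane} to every ride gives
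\[
I\le\sum_lH_l+\sum_P\frac6{\kappa_P}\Big(\sum_{i\in P}x_i(0)^2+\sum_{l:\,l\cap P\ne\emptyset}\kappa_lH_l\Big)\le6BV_0+13\sum_lH_l .
\]
Here we used that $1/\kappa_P\le B$, and that a link meets at most two lanes, both with $\kappa_P\ge\kappa_l$.

\emph{Closing the estimate.} For a link $\{i,j\}$ of $\Gamma_v$ we have $|g(x_i)-g(x_j)|\le2m_v|x_i-x_j|$. Moreover $\sum_{l\in\Gamma_v}1/\kappa_l\le2B$. By the Cauchy--Schwarz inequality, \eqref{eq:dissipation} and \eqref{eq:max},
\[
\sum_lH_l\le2\sqrt{2V_0}\,\sqrt{2B\cdot3I}\le7\sqrt{BV_0I}.
\]
Thus $I\le6BV_0+91\sqrt{BV_0I}$, which forces $I\le92^2BV_0$. Since $\Delta$ is nonincreasing, \eqref{eq:osc} yields $t\Delta(t)^2\le2I\le16928\,BV_0$. At $t=7\cdot10^4B$ this gives $\Delta(t)^2\le V_0/4$.
\end{proof}

\section{Quantum Gossip Algorithm with Arbitrary Channels}
\label{sec:quantum}

Now each agent holds a qudit of finite dimension $d\ge2$. The proof is no harder when more than two agents interact, so we allow this. A \emph{quantum protocol} consists of sets $A\subseteq\mathcal V$, rates $w_A>0$ with sum one, and channels $\Phi_A$ acting on the qudits in $A$. The state of the network, averaged over the clocks, satisfies
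\begin{equation}\label{eq:master}
\dot\rho=\sum_Aw_A\big(\Phi_A(\rho)-\rho\big).
\end{equation}
Let $\rho_i$ be the reduced state of agent $i$, and put $\bar\rho=\frac1N\sum_i\rho_i$. The only requirement on the protocol is that
\begin{equation}\label{eq:consensus}
\rho_i(t)\to\bar\rho(0)\quad\text{for every $i$ and every initial state.}
\end{equation}
This is reduced state consensus \cite{MST} on the average. It is implied by the goal in \cite{Jaf}, which is convergence to the average $\rho^*$ of $\rho(0)$ over all permutations of the qudits.

We put $\Delta(t)^2=\sum_i\|\rho_i(t)-\bar\rho(0)\|_2^2$, with the Hilbert--Schmidt norm, and use Definition~\ref{def:time}. Let $T_Q(G)$ be the infimum of the halving time over the protocols whose sets $A$ are edges of $G$.

\begin{lemma}\label{lem:kraus}
Let $K_1,K_2,\dots$ be Kraus operators of a channel $\Phi_A$ of the protocol. Each $K_j$ acts as a scalar $c_j$ on the symmetric subspace of the qudits in $A$, and $\sum_j|c_j|^2=1$.
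\end{lemma}

\begin{proof}
The trajectories started at $\rho(0)$ and at $\rho(t)$ have the same limiting reduced states. By \eqref{eq:consensus}, $\bar\rho(t)$ is therefore constant.

Start from $\sigma=\kb\psi\psi^{\otimes N}$. Then $\bar\rho(t)=\kb\psi\psi$ is pure, so every $\rho_i(t)$ equals it, and $\rho(t)=\sigma$. By \eqref{eq:master}, $\sigma=\sum_Aw_A\Phi_A(\sigma)$. Since $\sigma$ is pure, $\Phi_A(\sigma)=\sigma$ for each $A$. Hence $K_j\psi^{\otimes A}=c_j(\psi)\psi^{\otimes A}$ with $\sum_j|c_j(\psi)|^2=1$.

The function $c_j$ is continuous on the connected unit sphere of $\mathbb C^d$ and takes values in the finite spectrum of $K_j$, so it is constant. The vectors $\psi^{\otimes A}$ span the symmetric subspace.
\end{proof}

\begin{theorem}\label{thm:quantum}
Consider a quantum protocol and a unit vector $f\in\mathbb R^N$ with sum zero. Let $f_A$ be the mean of $f$ on $A$, and put
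\[
\lambda=\sum_Aw_A\sum_{i\in A}(f_i-f_A)^2,\qquad \phi(t)=\frac{1-\lambda t}{1+\lambda t}.
\]
The following hold for every $t\ge0$.
\begin{itemize}
\item[(a)] The supremum of $\Delta(t)/\Delta(0)$ over pure product inputs with $\Delta(0)>0$ is at least $\phi(t)$.
\item[(b)] Some input satisfies $\|\rho(t)-\rho^*\|_1\ge\phi(t)$.
\end{itemize}
Moreover, for every connected $G$ and every $d\ge2$,
\begin{equation}\label{eq:quantum}
\frac2{3\alpha(G)}\le T_Q(G)\le\frac{\ln2}{\alpha(G)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Omega=|0\rangle^{\otimes N}$. Let $e_i$ be the same vector with $|1\rangle$ in position $i$, and put $u=\sum_if_ie_i$. Let $Q_A$ project onto the orthogonal complement of the vectors that are symmetric in the qudits of $A$. Then $\lambda=\sum_Aw_A\|Q_Au\|^2$.

In the notation of Lemma~\ref{lem:kraus}, put $S_A=\sum_j\bar c_jK_j$. It is a contraction, by Cauchy--Schwarz and $\sum_jK_j^\dagger K_j=I$. It fixes the kernel of $Q_A$ pointwise. A contraction and its adjoint have the same fixed vectors, so $I-S_A=Q_A(I-S_A)$.

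Since $K_j\Omega=c_j\Omega$, we have $\Phi_A(\kb y\Omega)=\kb{S_Ay}\Omega$ for every vector $y$. The evolution \eqref{eq:master} therefore takes $\kb u\Omega$ to $\kb{y(t)}\Omega$, where
\[
\dot y=-\sum_Aw_A(I-S_A)y,\qquad y(0)=u .
\]
Every contraction $S$ satisfies $\|(I-S)y\|^2\le2\operatorname{Re}\langle y,(I-S)y\rangle$. Hence
\[
\sum_Aw_A\|(I-S_A)y\|^2\le-\frac d{dt}\|y\|^2 .
\]
For $z(t)=\langle u,y(t)\rangle$ we obtain
\[
|\dot z|\le\sum_Aw_A\|Q_Au\|\,\|(I-S_A)y\|\le\Big(-\lambda\frac d{dt}\|y\|^2\Big)^{1/2}.
\]
Integrating, and using $|z|\le\|y\|\le1$, gives
\[
(1-|z|)^2\le|1-z|^2\le\lambda t\,(1-\|y\|^2)\le\lambda t\,(1-|z|^2).
\]
This rearranges to $|z(t)|\ge\phi(t)$.

For (a), give agent $i$ the pure state proportional to $|0\rangle+\epsilon f_i|1\rangle$. As $\epsilon\to0$,
\[
\rho(t)=\kb\Omega\Omega+\epsilon\big(\kb{y(t)}\Omega+\kb\Omega{y(t)}\big)+O(\epsilon^2).
\]
Thus $\Delta(0)^2=2\epsilon^2+O(\epsilon^3)$ and $\langle1|\rho_i(t)-\bar\rho(0)|0\rangle=\epsilon\langle e_i,y(t)\rangle+O(\epsilon^2)$. Since $\sum_i|\langle e_i,y\rangle|^2\ge|z|^2$, we get $\Delta(t)^2\ge2\epsilon^2|z(t)|^2+O(\epsilon^3)$, which proves (a).

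For (b), consider the two inputs $(\Omega\pm u)/\sqrt2$. They have the same $\rho^*$, because the average of $u$ over all permutations is zero. At time $t$ their states differ by $\kb y\Omega+\kb\Omega y$. Testing this against the operators $\zeta\kb u\Omega+\bar\zeta\kb\Omega u$ with $|\zeta|=1$, which have norm one, shows that its trace norm is at least $2|z|$. The triangle inequality gives (b).

Finally, suppose that the sets $A$ are edges, and take for $f$ an eigenvector belonging to $\lambda_2(L_w)$. Then $\lambda=\lambda_2(L_w)/2\le\alpha/2$, so $\phi(t)>1/2$ for $t<2/(3\alpha)$. This is the lower bound in \eqref{eq:quantum}. If every $\Phi_e$ swaps its two qudits and $w$ is optimal, then $\dot\rho_i=\sum_jw_{ij}(\rho_j-\rho_i)$ and $\Delta(t)\le e^{-\alpha t}\Delta(0)$. This is the upper bound.
\end{proof}

The two sides of \eqref{eq:quantum} differ by a factor smaller than $1.04$. The bound does not depend on $d$, so it applies even to qudits large enough to store a number to any given precision. What restricts the channels is that they must leave agreement on every superposition undisturbed.

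\section{Optimization over Network Topologies}
\label{sec:opt}

By \eqref{eq:linear} and \eqref{eq:quantum}, both $T_L$ and $T_Q$ are of order $1/\alpha$. We first estimate this quantity and bound $T_C$ from below. We then construct lanes and tours for each topology. All upper bounds on $T_C$ are achieved by sort-average protocols.

\subsection{Bounds for Arbitrary Topologies}

Put $M_p=N^{-2}\sum_{u,v}\dist(u,v)^p$. Call $f\ne0$ a \emph{test function} if $\sum_if_i=0$ and $|f_i-f_j|\le1$ on every edge.

\begin{lemma}\label{lem:bounds}
Every test function satisfies
\begin{equation}\label{eq:test}
\frac1\alpha\ge\|f\|_2^2,\qquad T_C\ge\frac{\|f\|_2^2}{4\|f\|_\infty},\qquad T_C\ge\frac{\|f\|_1}{4\lceil\log_2(2\sqrt N)\rceil}.
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\frac{cNM_2}{\log^2N}\le\frac1\alpha\le\frac{NM_2}2,\qquad T_C\ge\frac{cNM_1}{\log^2N}.
\end{equation}
\end{lemma}

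\begin{proof}
The first bound holds because $f^TL_wf\le1$. For the other two, note that an update \eqref{eq:update} changes $\langle f,x\rangle$ by at most $2\|x(0)\|_\infty$. Hence
\[
\langle f,x(0)\rangle-2t\|x(0)\|_\infty\le\E\langle f,x(t)\rangle\le\|f\|_2\,\Delta(t).
\]
Taking $x(0)=f$ and $t=T$ gives the second bound. For the third, take $x(0)=\operatorname{sign}f$ and $t=T\lceil\log_2(2\sqrt N)\rceil$. Then $\Delta(t)\le1/2$ by \eqref{eq:iterate}, and $\|f\|_2\le\|f\|_1$.

We use Bourgain's theorem in the following form \cite{Bourgain,LLR}. Every metric space with $N$ points has a random nonempty subset $X$ such that
\[
\E|\dist(u,X)-\dist(v,X)|\ge c\dist(u,v)/\log N\quad\text{for all }u,v.
\]
Let $f$ be $\dist(\cdot,X)$ minus its mean. We have $\sum_{u,v}|f_u-f_v|\le2N\|f\|_1$ and $\sum_{u,v}(f_u-f_v)^2=2N\|f\|_2^2$. Taking expectations and using \eqref{eq:test} gives both lower bounds in \eqref{eq:moments}.

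For the upper bound, choose a shortest path for each ordered pair $(u,v)$ and add $\dist(u,v)/(N^2M_2)$ to the rate of each of its edges. The total rate is one. For any $f$ with sum zero, Cauchy--Schwarz along these paths gives $2N\|f\|_2^2\le N^2M_2\,f^TL_wf$.
\end{proof}

\subsection{Cycle, Grid and Random Geometric Topologies}

An \emph{ear system} is a partition into lanes $P_0=\{o\},P_1,P_2,\dots$ with the following property. For $j\ge1$, the first and the last vertex of $P_j$ each have a designated neighbour on an earlier lane. These neighbours, which may coincide, are the \emph{predecessor} and the \emph{successor} of $P_j$.

The \emph{forward route} of $v$ rides to the end of its lane, passes to the successor, and repeats this until it reaches $o$. The \emph{backward route} is defined in the same way with predecessors, and is travelled from $o$ to $v$. Together with the ride $(o,o)$, the two routes form a tour $\Gamma_v$. Suppose that each route uses at most $p$ lanes and each lane has at most $b$ vertices. Theorem~\ref{thm:tours} with $\kappa_P=1$ then gives
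\begin{equation}\label{eq:ears}
T_C\le Cp^2bN .
\end{equation}

\begin{theorem}\label{thm:grids}
\begin{itemize}
\item[(a)] The cycle has $T_C=\Theta(N^2)$ and $T_Q=\Theta(N^3)$.
\item[(b)] For fixed $k\ge2$, the $k$-dimensional grid and torus of side $n$ have $T_C=\Theta(Nn)$ and $T_Q=\Theta(Nn^2)$.
\item[(c)] Take $N$ independent uniform points in the unit square and join those at distance at most $r$, where $5\sqrt{\ln N/N}\le r\le1$. With probability tending to one, $T_C=\Theta(N/r)$ and $T_Q=\Theta(N/r^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds follow from the first two inequalities in \eqref{eq:test}. As the test function we take, after centring, the first coordinate on the grid, its cyclic distance from a fixed value on the cycle and the torus, and the first coordinate divided by $r$ in (c). The upper bounds on $T_Q$ follow from \eqref{eq:moments}; in (c) the grid constructed below shows that the diameter is $O(1/r)$. It remains to construct ear systems.

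For the cycle, let $P_1$ consist of all vertices other than $o$, and apply \eqref{eq:ears}.

For the grid $\{1,\dots,n\}^k$, a Hamiltonian cycle of the $k$-cube gives a cycle through all corners that runs along the sides of the box. Let $o$ be a corner and let $P_1$ be the rest of this cycle. Call a coordinate interior if it is neither $1$ nor $n$. Each remaining vertex has $j\ge1$ interior coordinates, and we obtain its lane by letting the first of them run from $2$ to $n-1$. The predecessor and successor of this lane have $j-1$ interior coordinates. Thus \eqref{eq:ears} applies with $p=k+1$ and $b=2^kn$. The torus contains the grid as a spanning subgraph.

For (c), cut the square into $n^2$ equal cells, with $n=\lceil\sqrt5/r\rceil$. Since $N/n^2\ge2\ln N$, all cells are occupied with probability at least $1-1/N$. Points in the same cell, or in cells with a common side, are adjacent. Choose one point in each cell and use the ear system of the grid on these points. Make every other point a lane by itself, attached to the chosen point of its cell. Then \eqref{eq:ears} applies with $p=4$ and $b=4n$.
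\end{proof}

\subsection{Two-Connected Topologies}

\begin{theorem}\label{thm:twoconnected}
Every $2$-connected graph has $T_C\le CN^2$.
\end{theorem}

\begin{proof}
We build an ear system, starting from the covered set $K=\{o\}$. Let $U$ be a component of $G-K$. An \emph{ear} in $U$ is a nonempty path in $U$ whose ends both have a neighbour in $K$. Ears exist, since a single vertex is allowed. Choose an ear $P=(p_1,\dots,p_m)$ that minimizes the size of the largest component of $U-P$. We claim that this size is at most $|U|/2$.

Suppose that a component $H$ is larger. Its neighbours lie in $P\cup K$. At least one is on $P$, because $U$ is connected, and there are at least two, because $G$ is $2$-connected. If two are on $P$, choose consecutive ones $p_a$ and $p_b$, and replace the part of $P$ strictly between them by a nonempty path through $H$. If only $p_a$ is on $P$, replace the part after $p_a$ by a nonempty path through $H$ that ends next to $K$. In both cases the vertices removed from $P$ have no neighbour in $H$. Every component left by the new ear is therefore a proper subset of $H$ or disjoint from $H$, and so is smaller than $H$. This contradiction proves the claim.

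Make $P$ a lane, put $U_P=U$, and continue in each component of $U-P$. A route of $v$ uses only lanes with $v\in U_P$, and $|U_P|$ at least doubles from one lane to the next towards the root. Take $\kappa_P=\sqrt{N/|U_P|}$ and $\kappa_{P_0}=1$. Then
\[
B\le1+2\sum_{j\ge0}2^{-j/2}<8,\qquad W\le N+\sum_{P\ne P_0}2|U_P|\,\kappa_P|P|\le2N^2 ,
\]
and Theorem~\ref{thm:tours} completes the proof.
\end{proof}

\subsection{Topologies Joined by Chains of Cycles}

A \emph{loop} is a cycle or a single edge, and its size $|O|$ is its number of vertices. A \emph{chain} from $o$ to $v$ is a sequence of loops $O_1\ni o,\ \dots,\ O_m\ni v$ in which consecutive loops share a vertex. Its weight is $\sum_j\sqrt{|O_j|}$. Let $R(G)$ be the least number such that some vertex $o$ is joined to every other vertex by a chain of at most this weight.

Chains of edges show that $R^2\le2D^2$, where $D$ is the diameter. If every vertex lies on a cycle through $o$ of size at most $b$, then $R^2\le b$.

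\begin{theorem}\label{thm:chains}
Every connected graph has $T_C\le CN\,R(G)^2\log^2N$.
\end{theorem}

\begin{proof}
Fix a chain of weight at most $R$ for each vertex, taking the empty chain for $o$, and orient all loops. These loops overlap, whereas lanes must be disjoint. We resolve the overlaps in a random order and use backwards analysis \cite{Seidel}.

Let $\pi(1),\dots,\pi(N)$ be a uniformly random order of the vertices. Initially only $o$ is covered. In stage $i$ we process the loops of the chain of $\pi(i)$ in order. Each loop already has a covered vertex when it is processed. Its maximal uncovered arcs become lanes, with the adjacent covered vertices of the loop as predecessors and successors. This produces an ear system.

A route uses at most one lane from each processed loop. If it uses lanes from $\sigma$ stages, it therefore has $\sum_P\sqrt{|P|}\le R\sigma$.

Let $K_i$ be the set covered after stage $i$. It consists of $o$ and the chains of $\pi(1),\dots,\pi(i)$, so it is determined by $\pi(i+1),\dots,\pi(N)$. Fix $v$. List $v$, the successor of its lane, the successor of the lane of that vertex, and so on. Let $y_i$ be the first vertex of this list that lies in $K_i$.

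We have $y_N=v$. The lanes of stage $i$ are determined by $K_{i-1}$ and $\pi(i)$, so $y_{i-1}$ is determined by $y_i$, $K_{i-1}$ and $\pi(i)$. By downward induction, $y_i$ is determined by $\pi(i+1),\dots,\pi(N)$.

The forward route uses a lane of stage $i$ only if $y_i\notin K_{i-1}$. For this, $\pi(i)$ must be the only member of $\{\pi(1),\dots,\pi(i)\}$ whose chain contains $y_i$. Given $\pi(i+1),\dots,\pi(N)$, that has probability at most $1/i$. Hence
\[
\E\,2^\sigma\le\prod_{i=1}^N(1+1/i)=N+1 .
\]
The same holds for backward routes. Summing over all $2N$ routes, we find an order in which every route has $\sigma\le\log_2(2N(N+1))$. Take $\kappa_P=|P|^{-1/2}$. Then $B\le CR\log N$ and $W\le NB$, and Theorem~\ref{thm:tours} applies.
\end{proof}

\subsection{Vertex-Transitive Topologies}

\begin{lemma}\label{lem:transitive}
Let $G$ be vertex-transitive with diameter $D\ge16$. Any two vertices $u,v$ with $\dist(u,v)\ge D/2$ lie on a cycle of size at most $200D$.
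\end{lemma}

\begin{proof}
Let $z$ be a uniform vertex. Join shortest paths from $u$ to $z$ and from $z$ to $v$, and extract from them a path $\gamma$ from $u$ to $v$. It has at most $2D$ edges. We first show that each $y\notin\{u,v\}$ lies on $\gamma$ with probability at most $0.99$.

Put $r=\dist(u,y)$ and $h(z)=\dist(u,z)-\dist(y,z)\in[-r,r]$. The vertex $y$ can lie on a shortest path from $u$ to $z$ only if $h(z)=r$. Let $a$, $b$ and $m$ be the probabilities of $h=r$, of $h\le-r/2$ and of $-r/2<h<r$. Transitivity gives $\E h=0$. Therefore $a\le b+m/2$, that is,
\begin{equation}\label{eq:half}
a\le\tfrac12-\tfrac m4 .
\end{equation}

Suppose that $r\ge D/4$. The function $h$ changes by at most two along an edge. So every path from $\{h=r\}$ to $\{h\le-r/2\}$ has at least $3r/4-1\ge D/8$ vertices with $-r/2<h<r$. Take a uniformly chosen shortest path between two independent uniform vertices. By transitivity it contains each vertex with the same probability, which is at most $(D+1)/N$. Hence $m(D+1)\ge2ab\cdot D/8$, and so $m\ge4ab/17$. If $a>0.49$, then \eqref{eq:half} gives $m<0.04$, and $b\ge a-m/2>0.47$. This contradicts $m\ge4ab/17$. Thus $a\le0.49$ when $r\ge D/4$, and $a\le1/2$ always.

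The same holds with $v$ in place of $u$. Since $y$ is at distance at least $D/4$ from one of them, it lies on $\gamma$ with probability at most $0.99$.

Consider the flows from $u$ to $v$ that do not enter $u$ or leave $v$, send at most one unit through each other vertex, and have value in $[1,2]$. By the integrality theorem for network flows, they form a polytope with integral vertices. The mean of the unit flow along $\gamma$, multiplied by $100/99$, lies in this polytope, and its sum over all arcs is at most $200D/99$. Write it as a convex combination of integral flows. Those of value two have total weight $1/99$, so one of them uses at most $200D$ arcs. It contains two internally disjoint paths from $u$ to $v$.
\end{proof}

\begin{theorem}\label{thm:transitive}
Every connected vertex-transitive graph of diameter $D$ satisfies
\[
\frac{cND}{\log^2N}\le T_C\le CND\log^2N,\qquad \frac{cND^2}{\log^2N}\le T_Q\le CND^2 .
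\]
\end{theorem}

\begin{proof}
We claim that $R^2\le800D$. For $D<16$ this follows from $R^2\le2D^2$. Otherwise fix $o$ and a vertex $o'$ at distance $D$ from it. Every vertex is at distance at least $D/2$ from $o$ or from $o'$. By Lemma~\ref{lem:transitive}, it is joined to $o$ by a chain of at most two cycles of size at most $200D$. This proves the claim, and Theorem~\ref{thm:chains} gives the upper bound on $T_C$.

Averaging $D\le\dist(o,z)+\dist(z,o')$ over $z$, for any $o,o'$ at distance $D$, gives $M_1\ge D/2$. The other three bounds now follow from \eqref{eq:moments} and \eqref{eq:quantum}.
\end{proof}

\subsection{Arbitrary Topologies with Exchanges at Distance Two}

Let $G^2$ be the graph that joins all vertices at distance one or two in $G$. The moments $M_p$ below are those of $G$.

\begin{theorem}\label{thm:square}
Every connected graph $G$ satisfies
\[
\frac{cNM_1}{\log^2N}\le T_C(G^2)\le CNM_1\log N,\qquad\frac{cNM_2}{\log^2N}\le T_Q(G^2)\le CNM_2 .
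\]
\end{theorem}

\begin{proof}
Distances in $G$ and $G^2$ differ by a factor of at most two. By \eqref{eq:moments} and \eqref{eq:quantum}, only the upper bound on $T_C$ needs proof.

Choose $o$ with $\sum_v\dist(o,v)\le NM_1$, and a tree of shortest paths rooted at $o$. Let $N_q$ be the size of the subtree rooted at $q$. At most one child of $q$ has the same value of $\lfloor\log_2N_q\rfloor$ as $q$. The tree thus splits into maximal downward paths on which this value is constant. A tree path from $o$ meets at most $1+\log_2N$ of them.

Turn each such path $q_1,q_2,\dots$ into the lane $q_1,q_3,q_5,\dots,q_4,q_2$ of $G^2$. Its ends are equal or adjacent, so any of its vertices can be reached from any other with at most two rides. Let $\Gamma_v$ follow the tree from $o$ to $v$ and back, using at most four rides on each lane that it meets.

A lane with top vertex $q_1$ is used by $N_{q_1}$ tours, and $N_{q_1}<2N_q$ for every $q$ on it. With $\kappa_P=1$ we obtain
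\[
B\le4(1+\log_2N),\qquad W\le8\sum_qN_q=8\sum_v\big(1+\dist(o,v)\big)\le24NM_1,
\]
since $M_1\ge1/2$. Theorem~\ref{thm:tours} completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have optimized memoryless gossip with Poisson clocks over both the clocks and the interaction. For quantum networks, the semidefinite program of \cite{Jaf} determines the optimal halving time on every graph to within $4\%$. For classical networks it can overestimate the optimum by a factor of the order of the diameter. Sorting and averaging attain the classical optimum up to constants on cycles, grids of fixed dimension at least two and sufficiently dense random geometric graphs. They attain it up to logarithmic factors on all vertex-transitive graphs and on the squares of all connected graphs.

The results have limitations. The lanes and rates are chosen in advance from the whole graph, and the constants have not been optimized. Classical optimality refers to updates of the form \eqref{eq:update}. The quantum bound is a worst-case statement. For reduced states it is witnessed by inputs close to a pure consensus state, and it concerns error reduction by a fixed factor rather than the exponent as $t\to\infty$.

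We do not know whether a continuous rule of the form \eqref{eq:update} can beat diffusion on a path with exchanges between neighbours only. It is also open which of the logarithmic factors in Theorems~\ref{thm:chains}--\ref{thm:square} can be reduced.

\end{document}
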